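# Stability of asynchronous states close to their disappearance in sparse populations of pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract** – In a sparse population of excitatory δ-pulse-coupled oscillators with an increasing phase transition curve, the asynchronous state disappears when the mean degree $m$ reaches an integer $K$. We ask whether it can remain stable up to this point. The answer depends on the fastest schedule that takes one oscillator from reset to threshold with $K-1$ pulses. If this schedule is unique and not mirror-symmetric, the number of unstable eigenvalues diverges as $m\uparrow K$. If it is unique, has a single pause and is non-degenerate, this number is $(C+o(1))\ln[1/(K-m)]$ with an explicit $C\ge0$. We show that $C>0$ for every phase response curve of positive slope, however small. For affine curves of positive slope, we also prove instability near the critical pulse strength at every integer $m\ge3$. Apart from finitely many slopes for each $K$, these curves have infinitely many bifurcations of periodic solutions, which accumulate at $m=K$.

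---

Whether a large assembly of firing units settles at a constant rate or develops a rhythm is a basic question about pacemaker cells, fireflies and neurons [1–3]. For all-to-all coupling by infinitesimal pulses, it is largely decided by the slope of the phase response curve (PRC). Under additional conditions on its curvature, a decreasing PRC makes the asynchronous state attracting, whereas an increasing PRC makes every other solution blow up [4,5]. Sparse connectivity adds fluctuations, which are often approximated by diffusion [6]. Less is known when the pulses are kept finite. For externally driven excitable neurons, blow-up has been proved for strong coupling [7] and global stability for weak coupling [8]. For balanced inhibitory networks, oscillatory instabilities have been located numerically [9]. For oscillators, Rothkegel and Lehnertz [10] showed that the asynchronous state is unique and ceases to exist at a coupling where its firing rate diverges. They found numerically that sparseness can stabilize this state against an increasing PRC, and they distinguished two ways of losing it: an Andronov-Hopf bifurcation, and disappearance. To our knowledge, it has not been asked whether the second can occur without a prior loss of stability.

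In this Letter, we reduce this question to a time-optimal problem for a single oscillator. Close to the disappearance, almost all oscillators use the same number of pulses per cycle. The firing rate is then regulated by the exponentially rare ones that need fewer, and these act with a nearly fixed delay. For excitatory PRCs of positive slope, this feedback always destabilizes the state before a growing mean degree makes it disappear. Three ideas are borrowed. The normalization is used as the population equation, as in [3]. The treatment of the spectrum and of recurring bifurcations is modelled on that of equations with a long delay [11,12]. Periodic solutions are obtained by Lyapunov-Schmidt reduction, as was done for neurons with stochastic firing in [13].

We use the model of [10]. Phases $\phi\in[0,1)$ grow with unit speed. An oscillator that reaches 1 fires, is reset to 0, and sends pulses to $m$ randomly chosen oscillators on average. A pulse moves $\phi$ to $R(\phi)=\phi+\Delta(\phi)$, and it causes firing and reset if $R(\phi)\ge1$. We assume throughout that
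$$R\in C^1[0,\infty),\qquad R'>0,\qquad \Delta>0,\qquad R(0)<1. \tag{1}$$
Only phases up to $c=R^{-1}(1)$ matter, and statements about the shape of the PRC $\Delta$ refer to $[0,c]$. The normalized phase density $\rho$ and the excitation rate $\lambda(t)$ obey
$$\partial_t\rho+\partial_\phi\rho=\lambda\,(R_*\rho-\rho), \tag{2}$$
$$\lambda/m=\rho(0)=\rho(1)+\lambda\int_c^1\rho\,d\phi . \tag{3}$$
Here $R_*\rho=(\rho/R')\circ R^{-1}$ on $[R(0),1)$, and $R_*\rho=0$ below $R(0)$. Solutions are understood along characteristics, with a positive continuous rate.

Let $K$ be the smallest integer with $R^K(0)\ge1$, and put $n=K-1\ge1$. Consider an oscillator that has received $j\le n$ pulses since its last reset. We list its *pauses* $x=(x_0,\dots,x_j)\in[0,\infty)^{j+1}$ backwards in time, so that $x_0$ has elapsed since the last pulse and $x_j$ separates the reset from the first pulse. We write $s_i=x_0+\dots+x_i$ and $s_{-1}=0$. The phase of the oscillator is
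$$\Phi_j(x)=x_0+R\big(x_1+R(\cdots+R(x_j))\big). \tag{4}$$

Let $\Lambda(s)=\lambda(t-s)$. Iterating Duhamel's formula shows that $m\rho(\cdot,t)$ is the sum over $j\le n$ of the images under $\Phi_j$ of the integrands in
$$M(\Lambda):=\sum_{j=0}^n\int_{\Phi_j<1}\ \prod_{i=0}^j\Lambda(s_i)\,\exp\Big(-\int_0^{s_j}\Lambda\Big)dx . \tag{5}$$
Since $s_j\le\Phi_j$, only the last unit of time enters, and the formula is valid one unit after any initial time. Normalization means $M(\Lambda)=m$.

Conversely, every positive continuous rate defines in this way a solution $m\rho$ of (2) with inflow $\lambda(t)$. Its mass balance is
$$\frac{dM}{dt}=V(\Lambda):=\Lambda(0)-m\rho(1)-\Lambda(0)\int_c^1m\rho\,d\phi . \tag{6}$$
Thus a rate with $V=0$ at all times solves the model for the degree $m=M$.

For a constant rate $\lambda$, the integrands in (5) are the densities of independent exponential variables $x_i$ of rate $\lambda$. We write $P$ and $E$ for their probability and expectation. The perturbed rate $\lambda(1+\varepsilon e^{zt})$ changes $M$ to first order by $\varepsilon e^{zt}D(z)$, where
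$$D(z)=\sum_{j=0}^nE\big[\mathbf 1_{\Phi_j<1}Y_j\big],\qquad Y_j=\sum_{i=0}^je^{-zs_i}-\lambda\int_0^{s_j}e^{-zs}ds . \tag{7}$$
The zeros of this entire function are the eigenvalues of the stationary solution. We denote by $\mathcal N$ the number of those with $\operatorname{Re}z>0$, counted with multiplicity. We speak of linear stability if there is none with $\operatorname{Re}z\ge0$.

We need a second form of $D$. Put $\Sigma_j=\{\Phi_j=1\}$ and $W_i=\partial\Phi_j/\partial x_i$. Then $W_0=1$, and $W_{i+1}/W_i$ is the value of $R'$ at the $(i+1)$-th pulse from the end. The vector field with components $e^{-\lambda s_j}\int_{s_{i-1}}^{s_i}e^{-zs}ds$ has divergence $e^{-\lambda s_j}Y_j$ and no flux through the faces $x_i=0$. Hence
$$D(z)=\sum_{j=0}^n\int_{\Sigma_j}\lambda^{j+1}e^{-\lambda s_j}\sum_{i=0}^jW_i\,\frac{e^{-zs_{i-1}}-e^{-zs_i}}{z}\,d\sigma , \tag{8}$$
where $d\sigma=W_i^{-1}\prod_{l\ne i}dx_l$ for any choice of $i$. In particular, $\lambda\,dM/d\lambda=D(0)>0$. As $\lambda$ runs from 0 to $\infty$, $M$ increases from 0 to $K$. We recover the result of [10]: there is one stationary solution for $m<K$, there is none for $m\ge K$, and $\lambda\to\infty$ as $m\uparrow K$.

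Let $T_j$ be the minimum of $s_j$ on $\{\Phi_j\ge1\}$, which is attained on $\Sigma_j$. An additional pulse at the reset increases the phase, so $T_0>\dots>T_n>0$. We put $T=T_n$ and $L=\lambda T$, and we call a minimizer $x^*\in\Sigma_n$ a *fastest schedule*.

By (5), $K-m=\sum_jP(\Phi_j\ge1)$. Each of these events implies $s_n\ge T$, and the last one occurs if $x_i\ge x_i^*$ for all $i$. Therefore
$$e^{-L}\le K-m\le K(1+L)^ne^{-L},\qquad\text{so that}\qquad L\sim\ln\frac1{K-m}. \tag{9}$$

We now state the general results, whose proofs are given at the end of the Letter. Call $x^*$ *mirror-symmetric* if the list of pulse times $s_0^*,\dots,s_{n-1}^*$, taken modulo $T$ and with multiplicity, is invariant under $s\mapsto-s$.

**(I)** *Suppose that the fastest schedule is unique. For each fixed integer $k\ge1$ there is, as $m\uparrow K$, an eigenvalue $z_k\to2\pi\mathrm ik/T$ with*
$$\operatorname{Re}z_k=\frac{2\pi k}{\lambda T^2}\sum_{i=0}^{n-1}\sin\frac{2\pi ks_i^*}{T}+o(1/\lambda). \tag{10}$$
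*If the schedule is not mirror-symmetric, then $\mathcal N\to\infty$.*

The sum in (10) vanishes if the schedule has a *single pause*, that is, if $x_p^*=T$ for one index $p$. In this case $n-p$ pulses arrive at the reset and $p$ pulses arrive at the end. Put $w_i=W_i(x^*)/W_p(x^*)$ and $r_i=1-w_i$. Minimality implies $0<w_i\le1$, and we call the schedule *non-degenerate* if $w_i<1$ for all $i\ne p$. With $w_{-1}=w_{n+1}=0$, define
$$A(\zeta)=\sum_{i=0}^p(w_i-w_{i-1})\prod_{l=0}^{i-1}\frac{r_l}{r_l+\zeta},\qquad B(\zeta)=\sum_{i=p}^n\frac{w_i-w_{i+1}}{(1+\zeta)^i}\prod_{l=i+1}^n\frac{r_l}{r_l-w_l\zeta}, \tag{11}$$
and $G=B/A$. Note that $G(0)=1$.

**(II)** *Suppose that the fastest schedule is unique, has a single pause and is non-degenerate. Let $|\Omega|$ be the length of $\Omega=\{\omega\in\mathbb R:|G(\mathrm i\omega)|>1\}$. Then, as $m\uparrow K$,*
$$\mathcal N=\Big(\frac{|\Omega|}{2\pi}+o(1)\Big)\ln\frac1{K-m}. \tag{12}$$
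*Suppose in addition that $A$ has no zero with $\operatorname{Re}\zeta\ge0$, that $|G(\mathrm i\omega)|<1$ for $\omega\neq0$, and that $|G(\mathrm i\omega)|^2$ has negative second derivative at 0. Then the stationary solution is linearly stable for all $m<K$ close to $K$.*

The PRCs that satisfy either the hypotheses of (II) or those of the last sentence of (I) are $C^1$-dense in the class (1). The next two results concern the nonlinear equation.

**(III)** *If $\Delta$ is not constant and $m<K$, then $\mathcal N$ is finite. If moreover $\mathcal N>0$, there is a non-stationary solution for $t\le0$ that converges uniformly to the stationary solution as $t\to-\infty$. The latter is thus unstable in the sense of Lyapunov.*

**(IV)** *Let the fastest schedule be as in (II). Suppose that $|G(\mathrm i\omega)|-1$ changes sign at $\omega_*>0$, that $A(\mathrm i\omega_*)\ne0$, and that $|A(\mathrm i\nu\omega_*)|\ne|B(\mathrm i\nu\omega_*)|$ for all integers $\nu\ge2$. Then for all large $k$ there are degrees $m_k<K$ with*
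$$\ln\frac1{K-m_k}\sim\frac{2\pi k}{\omega_*} \tag{13}$$
*at which periodic solutions bifurcate. More precisely, the stationary solution at $m_k$ has a pair of imaginary eigenvalues and is the uniform limit of non-stationary periodic solutions whose degrees tend to $m_k$.*

---

We apply these results first to PRCs with $\Delta'>0$. This class contains the leaky integrate-and-fire oscillators and the other concave charging functions of [1]. Here $W_0<\dots<W_n$ everywhere on $\Sigma_n$. A schedule with $x_i>0$ for some $i<n$ can therefore be shortened by decreasing $x_i$ and increasing $x_n$. So the unique fastest schedule waits for the time $T=R^{-n}(1)$ and then delivers all pulses at once. It is non-degenerate, with $p=n$ and $w_i=1/(R^{n-i})'(T)$.

We have $B=(1+\zeta)^{-n}$, and summation by parts in (11) gives
$$A(\zeta)=1-\zeta\sum_{i=0}^{n-1}\prod_{l=0}^i\frac{r_l}{r_l+\zeta}=1-n\zeta+\kappa\zeta^2+O(\zeta^3),\qquad\kappa=\sum_{l=0}^{n-1}\frac{n-l}{r_l}. \tag{14}$$
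Consequently,
$$|G(\mathrm i\omega)|^2=1+(2\kappa-n^2-n)\,\omega^2+O(\omega^4). \tag{15}$$
Since $0<r_l<1$, we have $2\kappa>n^2+n$ and hence $|\Omega|>0$. *For every PRC in the class (1) with $\Delta'>0$, the asynchronous state is therefore unstable for all $m<K$ close to $K$, and the number of unstable eigenvalues diverges logarithmically.*

The opposite behaviour also occurs. For $\Delta'<0$, the same exchange argument gives $p=0$, $A=1$ and $1=w_0>\dots>w_n$. Then $B(\mathrm i\omega)$ is the characteristic function of a probability density with finite variance. By (II), the state is linearly stable just before it disappears.

For $K=2$ the picture is explicit. A schedule whose pulse arrives at phase $\varphi$ lasts $1-\Delta(\varphi)$. Suppose that $\Delta$ has a unique maximum at $\varphi\in[0,c]$. If $\varphi=0$ and $\Delta'(0)<0$, the state is linearly stable near $m=2$. If $0<\varphi<c$ and $\varphi\ne1-R(\varphi)$, it is unstable there by (I). If $\varphi=c$ and $a=\Delta'(c)>0$, then
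$$G(\zeta)=\frac{a+(1+a)\zeta}{(a+\zeta)(1+\zeta)},$$
so that $|G(\mathrm i\omega)|>1$ exactly for $0<\omega^2<2a$. Now (II) and (IV) yield
$$\mathcal N\sim\frac{\sqrt{2a}}{\pi}\,\ln\frac1{2-m},\qquad\ln\frac1{2-m_k}\sim\frac{2\pi k}{\sqrt{2a}} . \tag{16}$$

The example of [10] is $\Delta(\phi)=a\phi+b$, which was studied there by varying $a$ and $b$ at the fixed degree $m=50$. For $a>0$ and integer $m$, the stationary solution exists for $0<b<b_c=a/[(1+a)^m-1]$. The limit $b\uparrow b_c$ is not covered by (II), because $K-m=1$ along the way. The conclusion nevertheless persists.

**(V)** *Let $\Delta(\phi)=a\phi+b$ with $a>0$ and $0<b<1$.*

*(a) For every integer $m\ge3$ there is $C=C(a,m)>0$ such that $\mathcal N\ge C\ln[1/(b_c-b)]$ for all $b<b_c$ close to $b_c$.*

*(b) For each $K$, the hypotheses of (IV) hold for all but finitely many $a$.*

Thus, in the quadrant $a,b>0$ of the parameter plane of [10], every line of constant $a$ meets an interval of instability just below the existence boundary. The distance to this boundary is exponentially small in the firing rate, which may make the interval hard to see in a parameter scan.

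To summarize, we have related the stability of asynchrony near its disappearance to the fastest schedule of a single oscillator. For excitatory PRCs of positive slope, the stabilizing effect of sparseness always fails before $m$ reaches $K$. We have not determined the width of the unstable interval, the direction of the bifurcations, or the stability of the periodic solutions. Inhibitory pulses are not covered. Neither are PRCs whose fastest schedule is non-unique, degenerate, or mirror-symmetric with several pauses.

---

The remainder of the Letter contains the proofs. Unless stated otherwise, limits refer to $\lambda\to\infty$, and $C$ denotes constants that do not depend on $\lambda$.

*We begin with (I).* Since $E e^{-zs_i}=[\lambda/(\lambda+z)]^{i+1}$, we have $EY_j=0$ for $\operatorname{Re}z>-\lambda$. In (7) we may therefore replace $\mathbf 1_{\Phi_j<1}$ by $-\mathbf 1_{\Phi_j\ge1}$. Let $Q$ be the probability measure on pairs $(j,x)$ with weight $\mathbf 1_{\Phi_j\ge1}dP/(K-m)$. Then
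$$\chi(z):=\frac{zD(z)}{\lambda(K-m)}=1-Q[e^{-zs_j}]-\frac z\lambda\,Q\Big[\sum_{i=0}^je^{-zs_i}\Big].$$
Under $Q$ we have $s_j\ge T$, and the lower bound in (9) gives
$$Q(s_j>T+y)\le K(1+L+\lambda y)^ne^{-\lambda y}.$$
By uniqueness and compactness, $Q$ concentrates at $(n,x^*)$. The tail bound also shows that $\bar T=Q[s_j]\to T$. With Taylor's formula it gives $Q[e^{-zs_j}]=e^{-z\bar T}+O(\lambda^{-2}\ln^2\lambda)$ for bounded $z$. Hence, locally uniformly,
$$\chi(z)=1-e^{-z\bar T}-\frac z\lambda\sum_{i=0}^ne^{-zs_i^*}+o(1/\lambda).$$
Hurwitz's theorem provides a simple zero $z_k\to2\pi\mathrm ik/T$. Solving $\chi(z_k)=0$ for $e^{-z_k\bar T}$ and taking the logarithm of the modulus gives (10).

Let $F(k)$ be the sum of sines in (10). Its Cesàro mean is zero. Without mirror symmetry, $F$ is a non-trivial linear combination of sequences $e^{2\pi\mathrm ik\theta}$ with distinct $\theta$ modulo 1, so $F^2$ has a positive Cesàro mean. If $F(k)\le0$ for all large $k$, then $F^2\le-nF$ would force this mean to vanish. Thus $F(k)>0$ for infinitely many $k$, and $\mathcal N\to\infty$.

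*For (II)* we rescale the characteristic function,
$$H(\zeta)=e^L\Big(\prod_{l\ne p}r_l\Big)\,\zeta D(\lambda\zeta).$$
We claim that there are $\delta>0$ and entire functions $A_\lambda,B_\lambda$, real on the real axis, such that
$$H=A_\lambda-e^{-L\zeta}B_\lambda \tag{17}$$
and

(i) $A_\lambda\to A$ uniformly on $\operatorname{Re}\zeta\ge-\delta$;

(ii) $B_\lambda\to B$ uniformly on $|\operatorname{Re}\zeta|\le\delta$;

(iii) $|e^{-L\zeta}B_\lambda(\zeta)|\le Ce^{-L\min(\operatorname{Re}\zeta,\delta)}$ for $\operatorname{Re}\zeta\ge0$.

Parametrize $\Sigma_n$ by $x'=(x_l)_{l\ne p}$ and put $|x'|=\sum_{l\ne p}x_l$. Near $x^*$ we have $x_p=T-\sum_{l\ne p}w_lx_l+o(|x'|)$, and so $s_n-T=\sum_{l\ne p}r_lx_l+o(|x'|)$. Away from $x^*$, both $s_n-T$ and $|x'|$ are bounded below. Hence there is $\gamma>0$ such that, on all of $\Sigma_n$,
$$s_n-T\ge\gamma|x'|,\qquad|x_p-T|\le C|x'|. \tag{18}$$

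Put $y=\lambda x'$. For $i<p$ we have $\lambda s_i=y_0+\dots+y_i$. For $i\ge p$ write $\lambda s_i=L+\psi_i$. Then $|\psi_i|\le C|y|$, and
$$\psi_i\to\sum_{l\le i,\ l\ne p}r_ly_l-\sum_{l>i}w_ly_l \tag{19}$$
in $C^1$ on bounded sets. By (8), the term $j=n$ of $H$ equals
$$\Big(\prod_{l\ne p}r_l\Big)\int e^{-\psi_n}\sum_{i=-1}^n\frac{W_{i+1}-W_i}{W_p}\,e^{-\zeta\lambda s_i}\,dy, \tag{20}$$
where $W_{-1}=W_{n+1}=0$. Let $-e^{-L\zeta}B_\lambda$ be the part of (20) with $i\ge p$. Let $A_\lambda$ be the rest of (20) together with the terms $j<n$.

Choose $\delta<T_{n-1}-T$ so small that $\delta|y|$ and all $\delta|\psi_i|$ are at most $\gamma|y|/2$. Since $s_j\le1$ on $\Sigma_j$, the terms $j<n$ are exponentially small, uniformly on $\operatorname{Re}\zeta\ge-\delta$. By (18), $e^{-\psi_n}\le e^{-\gamma|y|}$, so dominated convergence applies. In the limit the $y_l$ are independent exponential variables of rates $r_l$, and evaluating the integrals gives (11). This proves (i), because the exponents occurring there do not depend on $\lambda$. The same bound and $s_i\ge0$ give (iii).

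For the uniformity in (ii), note that the exterior of a large cube contributes uniformly little. On the cube, the limit (19) has non-zero coefficients, so $\psi_i$ can replace one of the coordinates. After this change of variables, the integrands, with the factor $e^{-\zeta\psi_i}$ removed, converge boundedly and almost everywhere on a bounded set. They thus converge in $L^1$, which gives convergence uniformly on the strip. The claim is proved.

We now count the zeros of $H$. As $\zeta\to\infty$, we have $A\to w_0>0$ and $B\to0$. By (i)–(iii), the zeros with $\operatorname{Re}\zeta\ge0$ lie in a fixed disc for large $\lambda$. Moreover, $H\to A$ uniformly on every half-plane $\operatorname{Re}\zeta\ge\eta>0$. Since $A$ has at most $p$ zeros, each such half-plane eventually contains at most $p$ zeros of $H$. It remains to examine a neighbourhood of a bounded segment of the imaginary axis.

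Let $Z$ be the set of real $\omega$ at which $|A(\mathrm i\omega)|=|B(\mathrm i\omega)|$ or $A(\mathrm i\omega)B(\mathrm i\omega)=0$. It is finite, since $A$ and $B$ are non-zero rational functions with different moduli at infinity. Fix a small $\eta>0$. For $\omega\in Z$ we have $H(\mathrm i\omega+\eta)\to A(\mathrm i\omega+\eta)\ne0$, while $|H|\le Ce^{3\eta L}$ on the disc of radius $4\eta$ about this point. By Jensen's formula, the concentric disc of radius $2\eta$ contains at most $3\eta L/\ln2+O(1)$ zeros. It covers the box $0\le\operatorname{Re}\zeta\le\eta$, $|\operatorname{Im}\zeta-\omega|\le\eta$.

Removing the $\eta$-neighbourhood of $Z$ leaves finitely many compact intervals $I$. On a thin rectangle around $\mathrm iI$, the functions $G_\lambda=B_\lambda/A_\lambda$ have logarithms that converge, with their derivatives, to $\ln G$. There $H=0$ is equivalent to
$$\zeta=\frac{2\pi\mathrm ik+\ln G_\lambda(\zeta)}{L}\qquad\text{for some }k\in\mathbb Z. \tag{21}$$
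The right-hand side is a contraction on a disc of radius $C/L$ about $2\pi\mathrm ik/L$. We obtain $|I|L/(2\pi)+O(1)$ simple zeros with $\operatorname{Im}\zeta\in I$. They satisfy $L\operatorname{Re}\zeta=\ln|G_\lambda(\zeta)|$, so they are unstable if $I\subset\Omega$ and stable otherwise. Letting first $\lambda\to\infty$ and then $\eta\to0$ gives $\mathcal N/L\to|\Omega|/(2\pi)$. With (9), this is (12).

Under the additional assumptions of (II), $A_\lambda$ is bounded away from zero on $\operatorname{Re}\zeta\ge0$. The function $|G_\lambda(\mathrm i\omega)|^2$ is even, and it equals 1 at 0 because $H(0)=0$. It converges uniformly on $\mathbb R$, and with two derivatives near 0. Hence it is less than 1 for all $\omega\ne0$ once $\lambda$ is large. By (iii), $e^{-L\zeta}G_\lambda$ is bounded on the right half-plane, so its modulus is less than 1 in the interior by the Phragmén-Lindelöf principle. The only zero of $H$ with $\operatorname{Re}\zeta\ge0$ is therefore $\zeta=0$. It is not an eigenvalue, since $D(0)>0$.

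*To prove (III)*, we fix $\lambda$ and consider rates $\lambda(1+u(t))$. The functional $V$ is built from integrals of products of values of $\Lambda$ and of the exponentials in (5). Hence
$$V=(\mu*u)(t)+\mathcal R(u_t),\qquad|\mathcal R(u)-\mathcal R(v)|\le C_\lambda(\|u\|+\|v\|)\|u-v\| \tag{22}$$
for small $u,v\in C[0,1]$. Here $u_t(s)=u(t-s)$, $\mathcal R(0)=0$, and $\mu$ is a finite measure on $[0,1]$. By (6), the Laplace transform of $\mu$ is $zD(z)$. Thus (8) represents $\mu$ as the sum of the images under $s_i$, $-1\le i\le j$, of the measures $(W_{i+1}-W_i)\lambda^{j+1}e^{-\lambda s_j}d\sigma$, where $W_{-1}=W_{j+1}=0$.

The terms $i=-1$ give an atom $\mu_0\delta_0$ with $\mu_0=\sum_j\int\lambda^{j+1}e^{-\lambda s_j}d\sigma$. In the coordinates $x_0,\dots,x_{j-1}$ on $\Sigma_j$, the functions $s_i$ with $0\le i<j$ have no critical points. The function $s_j$ is critical only where $W_0=\dots=W_j=1$. Therefore
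$$\mu=\mu_0\delta_0-\mu_1+f\,ds,$$
where $f\in L^1$ and $\mu_1\ge0$ is the contribution of these critical sets. We have $\|\mu_1\|<\mu_0$, because $W_1=R'(x_1)\ne1$ on an open part of $\Sigma_1$. By the Riemann-Lebesgue lemma, $zD(z)$ has no large zeros with $\operatorname{Re}z\ge0$. Thus $\mathcal N<\infty$.

Let $z_0$ be an eigenvalue of maximal real part $\alpha>0$. We use the Paley-Wiener theorem [14]: if $g\in L^1(0,\infty)$ and its Laplace transform avoids $-1$ on $\operatorname{Re}z\ge0$, then $\delta_0+g$ has a convolution inverse of the same form. Invert $\mu_0\delta_0-\mu_1$ by a geometric series, and apply the theorem to the remaining factor of $\mu$, weighted by $e^{-2\alpha s}$. This yields an inverse $\mu^{-1}$ on $[0,\infty)$ with $\int e^{-2\alpha s}|\mu^{-1}|(ds)<\infty$.

Put $u=\varepsilon\operatorname{Re}e^{z_0t}+v$ for $t\le0$. By (22), for a suitable $C'$ and small $\varepsilon$, the map $v\mapsto-\mu^{-1}*\mathcal R(u_\cdot)$ preserves the set of continuous functions with $|v(t)|\le C'\varepsilon^2e^{2\alpha t}$. It is a contraction in the corresponding weighted norm, and its fixed point gives $V=0$. Then $M$ is constant and equals its limit $m$ at $t=-\infty$. Since $u(0)=\varepsilon+O(\varepsilon^2)\ne0$, the solution is not stationary.

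*For (IV)*, write $G(\mathrm i\omega_*)=e^{\mathrm i\theta_*}$ and consider the rectangle $|\omega-\omega_*|\le\eta$, $|\theta-\theta_*|\le1$. For each $k$, we determine $\lambda$ from $(\omega,\theta)$ by $L\omega=2\pi k+\theta$. By (17), (i) and (ii),
$$H(\mathrm i\nu\omega)\to A(\mathrm i\nu\omega)-e^{-\mathrm i\nu\theta}B(\mathrm i\nu\omega)\qquad(k\to\infty), \tag{23}$$
uniformly on the rectangle and in $\nu\in\mathbb Z$. For small $\eta$, the limit is bounded away from zero for $|\nu|\ge2$. This follows from the hypothesis for bounded $\nu$, and from $A(\infty)>0=B(\infty)$ for large $\nu$.

For $\nu=1$, the limit is $A(\mathrm i\omega)(1-e^\xi)$ with $\xi=\ln G(\mathrm i\omega)-\mathrm i\theta$. For small $\eta$ we have $|\xi|<2\pi$, and $\operatorname{Re}\xi$ vanishes only at $\omega=\omega_*$. It has opposite signs on the sides $\omega=\omega_*\pm\eta$, while $\operatorname{Im}\xi$ has opposite signs on the other two sides. So for large $k$, $H(\mathrm i\omega)$ has winding number $\pm1$ along the boundary of the rectangle.

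Fix such a $k$ and seek a rate $\lambda[1+U(\lambda\omega t)]$ with $U(\vartheta)=2\varepsilon\cos\vartheta+v(\vartheta)$, where $v$ is real and contains only harmonics $|\nu|\ge2$. We work in the Banach algebra of absolutely convergent Fourier series. Translations act on it isometrically and strongly continuously. Hence the estimate in (22) holds in its norm, and $V$ is continuous in $(U,\omega,\theta)$.

Up to a positive factor, the linear part of $V$ multiplies the $\nu$-th harmonic by $H(\mathrm i\nu\omega)$. The contraction principle solves the equations for $|\nu|\ge2$ with $v=O(\varepsilon^2)$, continuously in $(\omega,\theta)$. The mean of $V$ vanishes automatically, by (6). After division by $\varepsilon$, the remaining equation is $H(\mathrm i\omega)+O(\varepsilon)=0$. Because of the winding number, it has a solution in the rectangle for every small $\varepsilon>0$.

We have obtained periodic solutions of the model, each for the degree $m=M$. Along a sequence $\varepsilon\to0$, their parameters converge to a point $(\omega_k,\theta_k)$ with $H(\mathrm i\omega_k)=0$. Their degrees converge to the degree $m_k$ of the corresponding stationary solution. By (23), $\omega_k\to\omega_*$, and (9) gives (13).

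*We turn to (V).* Put $q=1+a$, so that $\Phi_j=R^j(0)+\sum_iq^ix_i$. For part (a), let $g=1-b/b_c$ be small and positive. Then $R^m(0)=1-g$ and $K=m+1$. In this part we define $T$, $L$, $w_i$ and $H$ with $n=p=m-1$ in place of $K-1$, and we treat the additional term $j=m$ of (5) and (7) separately. Thus $w_i=q^{i-n}$ and $T=R^{-n}(1)\to b_c$ as $g\to0$. The normalization reads
$$P\Big(\sum_{i=0}^mq^ix_i<g\Big)=\sum_{j=0}^nP(\Phi_j\ge1). \tag{24}$$
The left-hand side is an increasing function of $\lambda g$, of exact order $(\lambda g)^{m+1}$ near zero. The right-hand side is at least $e^{-\lambda}$, so $\lambda\to\infty$ as $g\to0$. Integration over $x_n$ and monotone convergence give
$$e^LP(\Phi_n\ge1)=E\min\Big\{e^L,\ \exp\Big(\lambda\sum_{l<n}w_lx_l\Big)\Big\}\to\prod_{l<n}r_l^{-1}.$$
The terms $j<n$ are $o(e^{-L})$, since $T_{n-1}-T\ge b$. Both sides of (24) are therefore asymptotic to $e^{-L}/\prod_{l<n}r_l$. It follows that $\lambda g\to0$ and $L\sim(m+1)\ln(1/g)$.

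The proof of (17) applies to the terms $j\le n$ with constants independent of $b$, because $\Sigma_n$ is the simplex $\sum_iw_ix_i=T$. For the term $j=m$ we use (7). On $\{\Phi_m<1\}$ we have $\lambda s_m\le\lambda g\to0$, so $Y_m\to m+1$ locally uniformly in $\zeta=z/\lambda$. By (24), this term contributes $(m+1+o(1))\zeta$ to $H$.

Thus (17) holds, with locally uniform convergence, if $A$ is replaced by
$$\tilde A=A+(m+1)\zeta=1+2\zeta+\kappa\zeta^2+O(\zeta^3).$$
On the imaginary axis,
$$|B/\tilde A|^2=1+(2\kappa-n-4)\,\omega^2+O(\omega^4),$$
and $2\kappa-n-4>n^2-4\ge0$ for $m\ge3$. Applying (21) on a fixed interval where $1<|B/\tilde A|<\infty$ proves (a).

For (b) we return to $n=K-1$. With $y=\omega^2$, the expression
$$\Pi(y)=\big[(1+y)^n|A(\mathrm i\omega)|^2-1\big]\prod_{l<n}(r_l^2+y)$$
is a polynomial of degree $2n$ whose coefficients are rational in $a$. By (15) and $G(\infty)=0$, it has a positive root. If all its roots are simple, the largest positive root $\omega_*^2$ satisfies the hypotheses of (IV). The discriminant is rational in $a$, so it suffices to show that the roots are simple for small $a$.

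As $a\to0$, we have $\Pi(y)\to y^n[(1+y)^n-1]$, which has $n-1$ simple non-zero roots. Next, $r_l=(n-l)a+O(a^2)$, and induction on $n$ gives
$$\sum_{i=0}^{n-1}\prod_{l=0}^i\frac{n-l}{n-l+\xi}=\frac n{1+\xi}.$$
By (14), $A(a\xi)=1-an\xi/(1+\xi)+O(a^2)$ for imaginary $\xi$. Therefore
$$a^{-2n-1}\,\Pi(a^2y)\to-2ny\prod_{k=2}^n(k^2+y)$$
for $y>0$, and hence coefficientwise. By Hurwitz's theorem, $\Pi$ has $n$ simple roots of size $O(a^2)$ and $n-1$ simple roots that stay away from zero. The one remaining root is then simple as well.

*Finally, we prove the density statement made after (II).* Take any fastest schedule of $R$, and let $S\subset[0,1]$ be the union of the phase intervals traversed during its non-zero pauses. The set $S$ determines the schedule. Choose a smooth function $h$ that is negative inside these intervals, zero at their ends, and positive elsewhere on $[0,1]$. Let $\Psi$ be a diffeomorphism fixing 0 and 1, with $\Psi'$ proportional to $1+\varepsilon h$ on $[0,1]$. The curve $\Psi\circ R\circ\Psi^{-1}$ satisfies (1), has the same $K$, and tends to $R$ in $C^1$ as $\varepsilon\downarrow0$.

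A schedule of $R$ that traverses a set $S'$ corresponds to a schedule of the new curve, of duration proportional to $|S'|+\varepsilon\int_{S'}h$. This is minimal only for $S'=S$, so the new fastest schedule is unique.

If it has a single pause, each $w_i$ with $i\ne p$ is divided by $1+\varepsilon h(\phi_i)>1$, where $\phi_i\notin S$ is the phase of the $i$-th, empty, pause. The schedule is then non-degenerate, and (II) applies. If it has several pauses, mirror symmetry requires the first and last non-zero ones to have equal length. We choose $h$ with different integrals over these two intervals. Their lengths then differ for all small $\varepsilon>0$, and (I) gives $\mathcal N\to\infty$.
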